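# A Sharp Solvability Threshold for Gaussian Generalized Complementarity Problems over a Convex Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized complementarity problem over a closed convex cone $K\subseteq R^n$ when each of its two mappings is the identity plus an independent Gaussian affine mapping, with noise levels $\sigma_1$ and $\sigma_2$. Let $\delta n$ be the statistical dimension of $K$ and let $\tau=(1-\delta)\sigma_1^2+\delta\sigma_2^2$. If $\tau\le1-\gamma$, the problem has exactly one solution with probability at least $1-Ce^{-cn}$. If $\tau\ge1+\gamma$, it is solvable with probability at most $Ce^{-c\eta}$. Here $\eta$ measures the nonlinearity of the projection onto $K$, and equals $n/4$ for self-dual cones. The constants depend only on $\sigma_1,\sigma_2$ and $\gamma>0$. For polyhedral cones the expected number of solutions is exactly one on both sides of the threshold. Below it, a pivoting method finds the solution with high probability, using at most $n^2$ pivots on average on the orthant.

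**Key Words.** GNCP, Random complementarity problem, Phase transition, Q-matrix.

**AMS Classification.** 90C33, 60D05, 60B20.

## 1. Introduction

Let $K\subseteq R^n$ be a closed convex cone with dual cone $K^*=\{b\mid a^\top b\ge0\ \ \forall a\in K\}$. Given $F,G:R^n\to R^n$, the generalized complementarity problem (GNCP) asks for $x$ such that

$$F(x)\in K,\qquad G(x)\in K^*,\qquad F(x)^\top G(x)=0.\tag{1}$$

Wang, Ma and Zhang [18] solved (1) over a polyhedral cone by a nonsmooth Levenberg–Marquardt (L-M) method. Their existence theorem assumes strong monotonicity, and their stationarity theorems assume a positive definite matrix or a P-matrix. They also tested random affine problems outside these hypotheses. In their Table 3 the success rate is between 0.45 and 0.85 when $F$ and $G$ have the same linear part, but between 0.05 and 0.35 when the linear parts differ.

Such experiments raise a question that precedes the assessment of any method: how far from monotonicity does a typical problem still have a solution? We answer it for Gaussian data. Let $W_1,W_2\in R^{n\times(n+1)}$ have independent standard normal entries, and put

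$$F(x)=\alpha_1x+\frac{\sigma_1}{\sqrt n}W_1\binom x1,\qquad G(x)=\alpha_2x+\frac{\sigma_2}{\sqrt n}W_2\binom x1.\tag{2}$$

Let $N$ be the number of solutions of (1). Write $\Pi$ for the projection onto $K$ and $g$ for a standard normal vector. The cone enters through two numbers:

$$\delta=\frac1n\,\mathbb E\|\Pi(g)\|^2,\qquad \eta=\min_{L\in R^{n\times n}}\mathbb E\|\Pi(g)-Lg\|^2.$$

Thus $\delta n$ is the statistical dimension of $K$ [5]. A subspace has $\eta=0$, and a self-dual cone has $\delta=1/2$ and $\eta=n/4$.

**Theorem 1.1.** *Let $\alpha_1=\alpha_2=1$, let $\sigma_1,\sigma_2\ge0$ be not both zero, and let $\gamma\in(0,1)$. Put*

$$\tau=(1-\delta)\sigma_1^2+\delta\sigma_2^2.$$

*There are $c,C>0$, depending only on $\sigma_1,\sigma_2,\gamma$, such that the following hold for every $n$ and every closed convex cone $K\subseteq R^n$.*

(a) *If $\tau\le1-\gamma$, then $\mathbb P(N=1)\ge1-Ce^{-cn}$. If $K$ is also polyhedral, then with probability at least $1-Ce^{-cn}$ the problem is solvable for every choice of the constant terms of $F$ and $G$.*

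(b) *If $\tau\ge1+\gamma$, then $\mathbb P(N\ge1)\le Ce^{-c\eta}$.*

Hence $\tau=1$ is a sharp threshold along every sequence of cones with $\eta\to\infty$. The order of the exponent in (b) cannot be improved in general (Example 6.2). Problems consisting of pure noise lie on the unsolvable side.

**Theorem 1.2.** *The bound $\mathbb P(N\ge1)\le Ce^{-c\eta}$ also holds in the following cases:*

(a) *$\alpha_1=\alpha_2=0$ and $\sigma_1=\sigma_2=1$, with absolute constants;*

(b) *$\alpha_1=\sigma_2=1$, $\alpha_2=\sigma_1=0$ and $\delta\ge\gamma>0$, with constants depending only on $\gamma$.*

A matrix is a Q-matrix if its linear complementarity problem is solvable for every constant term. Taking $K=R^n_+$ and $\sigma_1=0$ in Theorem 1.1 gives the following.

**Corollary 1.1.** *Let $V$ be an $n\times n$ standard Gaussian matrix and fix $\sigma>0$. The probability that $I+\sigma V/\sqrt n$ is a Q-matrix tends to one if $\sigma<\sqrt2$ and to zero if $\sigma>\sqrt2$, in both cases exponentially fast.*

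By comparison, this matrix ceases to be monotone at $\sigma=1/\sqrt2$.

The closest earlier work concerns equilibria of random Lotka–Volterra systems, which are linear complementarity problems on the orthant, usually with a deterministic constant term. Nonrigorous calculations predict a transition there at $\sigma=\sqrt2$ [8], [11]. They also predict that beyond it the typical number of equilibria can be far below the mean [16]. The rigorous existence and uniqueness results that we know for such ensembles work in the positive definite range [3], [9]. The statistical dimension is known to govern thresholds for random *convex* problems [4], [5], [12], whereas (1) is nonconvex.

We borrow several ideas. The identity $\mathbb EN=1$ and our pivot count extend the sign-invariance argument of average-case pivoting theory [2], [14]. Comparing a random model with a planted one is standard for random constraint satisfaction [1], and Lemma 4.1(a) is an elementary case of the Kac–Rice formula [6]. The main new step is a test that separates the two models for an arbitrary cone as soon as $\tau>1$.

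Sections 2–4 prove the theorems for polyhedral cones, Section 5 gives the algorithm, and Section 6 passes to general cones. We write $P_S$ for the orthogonal projection onto the span of a set $S$, and ri for relative interior. Positive constants $c,C$ depend only on $\sigma_1,\sigma_2,\gamma$ and may change from line to line.

## 2. Preliminaries

Exchanging $(F,K)$ with $(G,K^*)$ replaces $\delta$ by $1-\delta$ and preserves $\tau$, $\eta$ and $N$. We therefore assume throughout that $\sigma_2>0$. In all our models, $\alpha_1=1$ if $\sigma_1=0$.

The first lemma collects standard facts [7], [13].

**Lemma 2.1.**

(a) *If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(g)\le L^2$ and $\mathbb P(|f(g)-\mathbb Ef(g)|\ge t)\le2e^{-t^2/(2L^2)}$.*

(b) *$\mathbb P(\|W_i\|>3\sqrt n)\le Ce^{-cn}$.*

(c) *$\mathbb P(\|g+w\|\le t)\le\mathbb P(\|g\|\le t)$ for every fixed $w$.*

(d) *If $u$ is uniform on the unit sphere of $R^d$ and $\|w\|\le1$, then $\mathbb P(|w^\top u|\ge t)\le2e^{-dt^2/2}$.*

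The next is Gordon's min–max inequality [12], in the form of [17], applied to $u^\top x+u^\top V\Lambda x/\sqrt n$ on two unit spheres.

**Lemma 2.2.** *Let $V\in R^{n\times n}$ and $g,h\in R^n$ be independent and standard Gaussian, and let $\Lambda$ be a fixed matrix. For every $t$,*

$$\mathbb P\Big(\min_{\|x\|=1}\Big\|x+\frac{V\Lambda x}{\sqrt n}\Big\|<t\Big)\le2\,\mathbb P\Big(\min_{\|x\|=1}\Big\{\Big\|x+\frac{\|\Lambda x\|g}{\sqrt n}\Big\|+\frac{h^\top\Lambda x}{\sqrt n}\Big\}\le t\Big).$$

Put $a_0=\Pi(g)\in K$ and $b_0=\Pi(g)-g\in K^*$. These vectors are orthogonal, are 1-Lipschitz in $g$, and have the same mean $m$. The following lemma shows that a fixed share of the nonlinearity of $\Pi$ always lies in this mean.

**Lemma 2.3.** *We have $\eta\le\delta(1-\delta)n$ and $\|m\|^2\ge\eta/3$. If $\eta\ge1$, there is a subspace $S$ containing $m$ such that $\mathbb E\|\Pi(g)-P_Sg\|^2\le9\eta$.*

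*Proof.* The best linear approximation is $L=\mathbb E\,\Pi(g)g^\top=\mathbb E\,\Pi'(g)$. It is symmetric with eigenvalues $\lambda_j\in[0,1]$, and $\operatorname{tr}L=\delta n$ because $g^\top\Pi(g)=\|\P(g)\|^2$ with $\P=\Pi$. Hence

$$\eta=\delta n-\operatorname{tr}L^2=\sum_j\lambda_j(1-\lambda_j)\le\delta(1-\delta)n.$$

Let $w_j$ be the squared $L^2$ norm of the Hermite component of $\Pi$ of degree $j$. Then $w_0=\|m\|^2$, $w_1=\delta n-\eta$ and $\sum_{j\ge2}w_j=\eta-w_0$. Let $g'$ be standard normal with correlation $1/2$ with $g$. Since $\Pi(g)\in K$ and $\Pi(g')-g'\in K^*$,

$$0\le\mathbb E\,\Pi(g)^\top(\Pi(g')-g')=\sum_j2^{-j}w_j-\frac{\delta n}2\le w_0-\frac\eta2+\frac{\eta-w_0}4.$$

This gives $w_0\ge\eta/3$.

Finally, let $S_0$ be spanned by the eigenvectors of $L$ with $\lambda_j\ge1/2$. Then

$$\mathbb E\|\Pi(g)-P_{S_0}g\|^2=\eta+\sum_j\min(\lambda_j,1-\lambda_j)^2\le2\eta.$$

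Take $S=S_0+Rm$. This adds at most one to the $L^2$ norm, and $\sqrt{2\eta}+1\le3\sqrt\eta$. $\square$

**From here to the end of Section 5, $K$ is polyhedral.** For a face $E$, put $E^\triangle=K^*\cap E^\perp$. The complementary pairs form the union of the sets $E\times E^\triangle$. The cells $E-E^\triangle$ subdivide $R^n$, and $\Pi=P_E$ on the cell of $E$ [15]. Let $v_E$ be the Gaussian measure of this cell. It is the product of the solid angles of $E$ and $E^\triangle$ in their spans, and $\sum_Ev_E=1$.

Let $k$ be the dimension of the face whose cell contains $g$. Given that face, $\|a_0\|^2$ and $\|b_0\|^2$ are independent chi-square variables with $k$ and $n-k$ degrees of freedom, independent of the directions of $a_0,b_0$. Lemma 2.1(a), used with and without conditioning, shows that for $t\ge2$,

$$\sqrt k,\ \sqrt{\delta n}\ \text{ are within $t$ of }\|a_0\|,\qquad \sqrt{n-k},\ \sqrt{(1-\delta)n}\ \text{ are within $t$ of }\|b_0\|,\tag{3}$$

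except with probability at most $8e^{-t^2/8}$.

Write $F(x)=\bar F\binom x1$ and $G(x)=\bar G\binom x1$. Each face defines a square linear system, with augmented matrix

$$\bar J_E=P_{E^\perp}\bar F+P_E\bar G=(J_E\ \ h_E).$$

The determinant of $J_E$ is a nonzero polynomial in the data, so $x_E=-J_E^{-1}h_E$ exists almost surely. Let $y_E$ be the unit vector in the direction of $\binom{x_E}1$, and set

$$a_E=\bar Fy_E\in\operatorname{span}E,\qquad b_E=\bar Gy_E\in E^\perp,\qquad \Omega_E=\{a_E\in\operatorname{ri}E,\ b_E\in\operatorname{ri}E^\triangle\}.$$

Let $\Gamma_E$ be the group of orthogonal matrices $O$ preserving $\operatorname{span}E$. It acts on the data by $W_i\mapsto OW_i\operatorname{diag}(O^\top,1)$. This action preserves their distribution and multiplies $x_E,a_E,b_E$ by $O$.

**Theorem 2.1.** *In each model of Theorems 1.1 and 1.2, $N=\sum_E\mathbf 1_{\Omega_E}$ almost surely. Moreover, $\mathbb P(\Omega_E\cap\mathcal B)=v_E\mathbb P(\mathcal B)$ for every $\Gamma_E$-invariant event $\mathcal B$. In particular, $\mathbb EN=1$.*

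*Proof.* The vector $y_E$ depends only on $P_{E^\perp}W_1$ and $P_EW_2$. It is thus independent of $P_EW_1$ and $P_{E^\perp}W_2$. Consequently $b_E\ne0$ almost surely if $E^\perp\ne\{0\}$. Likewise $a_E\ne0$ almost surely if $E\ne\{0\}$ and $\sigma_1>0$. This also holds for $\sigma_1=0$, since then $a_E$ is a positive multiple of $x_E$, and $h_E\ne0$.

By invariance, the directions of $a_E$ and $b_E$ are independent and uniform in their subspaces, and are independent of all invariant events. This gives the probability formula and shows that relative boundaries are almost surely missed. Every solution equals some $x_E$, and different faces for which $\Omega_E$ holds give different solutions. $\square$

## 3. Existence and Uniqueness Below the Threshold

In this section $\alpha_1=\alpha_2=1$ and $\tau\le1-\gamma$. For $s\in[0,1]$, let $F_s,G_s$ be obtained by replacing $\binom x1$ with $\binom{sx}1$ in (2). The matrix belonging to a face $E$ becomes

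$$J_E(s)=I+\frac{s}{\sqrt n}\Lambda_EV_E,\qquad \Lambda_E=\sigma_1P_{E^\perp}+\sigma_2P_E,$$

where $V_E$ is an $n\times n$ standard Gaussian matrix. Put $\tau_E=\operatorname{tr}(\Lambda_E^2)/n$.

**Lemma 3.1.** *If $\tau_E\le1-\gamma/2$, then with probability at least $1-Ce^{-cn}$ the matrix $J_E(s)$ is nonsingular and $\|J_E(s)^{-1}\|\le C$ for all $s\in[0,1]$.*

*Proof.* Fix $s$ and apply Lemma 2.2 to $J_E(s)^\top$, with $\Lambda=s\Lambda_E$. Let $\sigma=\max(\sigma_1,\sigma_2)$ and $\theta=\sqrt{1-\gamma/4}$. For fixed $\varepsilon>0$, the inequalities

$$\|g\|\le2\sqrt n,\qquad \|\Lambda g\|,\ \|\Lambda h\|\le\theta\sqrt n,\qquad |h^\top\Lambda g|\le\varepsilon n$$

fail with exponentially small probability. Suppose that they hold.

For a unit vector $x$, put $t=\|\Lambda x\|$ and $v=x+tg/\sqrt n$. Then $t\le\sigma\|v\|+\theta t$ and $1\le\|v\|+2t$. Hence

$$\|v\|\ge\kappa:=\Big(1+\frac{2\sigma}{1-\theta}\Big)^{-1},$$

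and

$$\|v\|+\frac{h^\top\Lambda x}{\sqrt n}=\|v\|+\frac{h^\top\Lambda v}{\sqrt n}-\frac{t\,h^\top\Lambda g}n\ge(1-\theta)\kappa-\sigma\varepsilon.$$

The right side is a positive constant for small $\varepsilon$. This proves the assertion for each fixed $s$, with uniform constants. When $\|V_E\|\le3\sqrt n$, the matrix $J_E(s)$ is $3\sigma$-Lipschitz in $s$, so a grid of constant size completes the proof. $\square$

**Theorem 3.1.** *With probability at least $1-Ce^{-cn}$, all of the following hold.*

(a) *For every $s\in[0,1]$, the problem defined by the linear parts of $F_s,G_s$ has only the zero solution.*

(b) *Problem (1) is solvable for every choice of the constant terms.*

(c) *For the constant terms in (2), there is exactly one solution $x_E$. It satisfies $\|x_E\|\le C$ and $\|J_E^{-1}\|\le C$.*

*Proof.* Let $\mathcal B_E$ be the event that the conclusion of Lemma 3.1 fails. It is $\Gamma_E$-invariant. By (3), the faces with $\tau_E>1-\gamma/2$ have total weight at most $Ce^{-cn}$. Hence

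$$\sum_Ev_E\,\mathbb P(\mathcal B_E)\le Ce^{-cn}.\tag{4}$$

A nonzero solution in (a) is an eigenvector of some $\Lambda_EV_E/\sqrt n$ with eigenvalue $-1/s$, and then $\mathcal B_E$ occurs. The nonzero eigenvalues of this matrix are almost surely simple, so there are at most $2n$ such unit eigenvectors.

For each of them, the linear parts of $F_s,G_s$ take values in $\operatorname{span}E$ and $E^\perp$. By the independence used in Theorem 2.1, these values are almost surely nonzero whenever their subspaces are nontrivial. (If $\sigma_1=0$, the first value is the eigenvector itself.) A uniformly random element of $\Gamma_E$ therefore moves the pair into $E\times E^\triangle$ with probability $v_E$. Thus (a) fails with probability at most $2n\sum_Ev_E\mathbb P(\mathcal B_E)\le Ce^{-cn}$.

Assume (a), take arbitrary constant terms, and consider the natural residual

$$R_s(x)=F_s(x)-\Pi(F_s(x)-G_s(x)),$$

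whose zeros are the solutions. By (a), homogeneity and compactness, $\|R_s(x)\|\to\infty$ as $\|x\|\to\infty$, uniformly in $s$. Since $R_0$ is a translation, $R_1$ has degree one on a large ball [10, Chapter 2]. This proves (b).

Since $\mathbb EN=1$,

$$\mathbb P(N\ge2)\le\mathbb E(N-1)_+=\mathbb P(N=0)\le Ce^{-cn}.$$

By Theorem 2.1 and (4), the probability that $\Omega_E\cap\mathcal B_E$ occurs for some $E$ is at most $Ce^{-cn}$. Finally, $\|h_E\|\le C$ for all faces when $\|W_1\|,\|W_2\|\le3\sqrt n$. This proves (c). $\square$

## 4. Nonexistence Above the Threshold

We now assume the hypotheses of Theorem 1.1(b) or Theorem 1.2. By increasing $C$, we may assume that $\eta$ exceeds any fixed constant.

Since $\mathbb EN=1$, a first moment bound gives nothing. We use this identity instead to define a probability measure on pairs $(E,W)$, where $W=\binom{W_1}{W_2}$:

$$\mathbb Q(\mathcal A)=\sum_E\mathbb P\big((E,W)\in\mathcal A,\ \Omega_E\big).$$

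This is the planted model. For every event $\mathcal A$ depending only on $W$,

$$\mathbb P(N\ge1)\le\mathbb P(\mathcal A^c)+\mathbb E(N\mathbf 1_{\mathcal A})=\mathbb P(\mathcal A^c)+\mathbb Q(\mathcal A).\tag{5}$$

We shall find an event that makes both terms small.

Under $\mathbb Q$, write $y=y_E=(\hat x,t)$, $a=a_E$, $b=b_E$ and $k=\dim E$. We say that a statement holds *typically* if its $\mathbb Q$-probability is at least $1-Ce^{-c\eta}$. By Theorem 2.1, $\Gamma_E$-invariant quantities have, given $E$, their original distribution. In particular, $\|W_i\|\le3\sqrt n$ typically.

The first lemma says that, away from $y$, a single row of $W$ remains nearly Gaussian.

**Lemma 4.1.**

(a) *Under $\mathbb Q$, given $(E,y,Wy)$, the matrix $W(I-yy^\top)$ has density proportional to $|\det J_E|$ with respect to the standard Gaussian measure on matrices annihilating $y$.*

(b) *Let $Z\subseteq y^\perp$ be a subspace determined by $y$. Let $u\in R^{2n}$ be a unit vector determined by $y$ and $W|_{Z^\perp}$, and put $\zeta=P_ZW^\top u$. Given $(E,y,W-u\zeta^\top)$, the probability that $\zeta$ lies in a subset of $Z$ of standard Gaussian measure $p$ is at most $2\sqrt p$.*

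*Proof.* Fix $E$, work first under $\mathbb P$, and suppose that $\sigma_1>0$. The matrix $\bar J_E$ is an invertible affine function of the standard Gaussian matrix $U=P_{E^\perp}W_1+P_EW_2$. The remaining rows of $W$ are independent of $U$.

Substitute $h_E=-J_Ex_E$. The joint density of $(J_E,x_E)$ is then proportional to $|\det J_E|$ times the Gaussian density of $U$. For fixed $x_E$, the matrix $J_E$ affinely parametrizes the matrices $U$ with a prescribed value of $Uy$. On this set the Gaussian density is proportional to that of $U(I-yy^\top)$. This gives the stated conditional law.

If $\sigma_1=0$, then $x_E\in\operatorname{span}E$, and we make the same substitution in the rows $U=P_EW_2$ only. Its Jacobian is again $|\det J_E|$, because $J_E$ is block triangular with an identity block on $E^\perp$. In both cases $\Omega_E$ is determined by $(y,Wy)$, so the conditional law is the same under $\mathbb Q$. This proves (a).

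Changing $\zeta$ adds to $J_E$ a matrix of rank at most one with a fixed left factor. Hence $\det J_E$ is an affine function $f(\zeta)$. By (a), the conditional density of $\zeta$ relative to the Gaussian measure on $Z$ is $|f|/\|f\|_{L^1}$. For $f(\zeta)=f_0+w^\top\zeta$ with $w\in Z$, we have $\|f\|_{L^1}\ge\max(|f_0|,\sqrt{2/\pi}\,\|w\|)$, and so $\|f\|_{L^2}\le2\|f\|_{L^1}$. The Cauchy–Schwarz inequality gives (b). $\square$

Let $\nu=m/\|m\|$, and let $S\ni\nu$ be the subspace of Lemma 2.3. When $0<k<n$, define

$$p_1^2=\frac nk\|P_E\hat x\|^2,\qquad p_2^2=\frac n{n-k}\|P_{E^\perp}\hat x\|^2,\qquad \rho_i=\sqrt{\alpha_i^2p_i^2+\sigma_i^2},$$

and put $\rho=\rho_1+\rho_2\ge\sigma_2$. The next lemma shows that a solution forces one of the two rows $\nu^\top W_i$ to have a large component along $y$. This is where the threshold enters.

**Lemma 4.2.** *Typically,*

$$\max_{i=1,2}|\nu^\top W_iy|\ge c\rho\sqrt\eta,\tag{6}$$

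$$\|P_{S^\perp}a\|+\|P_Sb\|\le C\rho\sqrt{\eta/n},\qquad \|P_Sa\|\ge\|a\|/17.\tag{7}$$

*Proof.* Under $\mathbb Q$, the face $E$ and the directions of $a,b$ are distributed like the face and directions of $a_0,b_0$. By adjoining independent chi-distributed lengths, we may suppose that $g$ is defined on the same space and that $a,b$ are positive multiples of $a_0,b_0$.

Let $\varepsilon$ be a small constant, to be fixed below. The constants in $O(\varepsilon)$ do not depend on $\varepsilon$. Since $\eta\le\min(\delta n,(1-\delta)n)$, formula (3) with $t=\varepsilon\sqrt\eta$ shows that typically

$$\frac k{\delta n},\quad \frac{n-k}{(1-\delta)n},\quad \frac{\|a_0\|^2}k,\quad \frac{\|b_0\|^2}{n-k}\quad\text{are all }1+O(\varepsilon).\tag{8}$$

Lemmas 2.1(a) and 2.3 show that typically

$$\nu^\top a_0,\ \nu^\top b_0=(1+O(\varepsilon))\|m\|,\qquad \|P_{S^\perp}a_0+P_Sb_0\|=\|\Pi(g)-P_Sg\|\le4\sqrt\eta.\tag{9}$$

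We have $a=\alpha_1P_E\hat x+\sigma_1g_1/\sqrt n$, where $g_1=P_EW_1y$. Under $\mathbb P$, the vector $g_1$ is standard normal in $\operatorname{span}E$ and independent of $y$. The relations

$$\|g_1\|^2=(1+O(\varepsilon))k,\qquad |g_1^\top P_E\hat x|\le\varepsilon\sqrt k\,\|P_E\hat x\|$$

are $\Gamma_E$-invariant, so they hold typically. The same argument applies to $b$. Therefore

$$\|a\|=(1+O(\varepsilon))\rho_1\sqrt{k/n},\qquad \|b\|=(1+O(\varepsilon))\rho_2\sqrt{(n-k)/n}.$$

With (8), this gives $a=(1+O(\varepsilon))\rho_1a_0/\sqrt n$ and $b=(1+O(\varepsilon))\rho_2b_0/\sqrt n$. Now (7) follows from (9), using $\|P_Sa_0\|\ge\nu^\top a_0\ge\sqrt\eta/4$. We also obtain

$$\sqrt n\,\nu^\top a=(1+O(\varepsilon))\rho_1\|m\|,\qquad \sqrt n\,\nu^\top b=(1+O(\varepsilon))\rho_2\|m\|.\tag{10}$$

In the models of Theorem 1.2 we have $\nu^\top W_2y=\sqrt n\,\nu^\top b$ and $\rho_2=1$. Also $\rho=2$ in case (a), and $\rho\le1+\sqrt{n/k}\le C$ in case (b). Thus (6) follows from (10).

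It remains to treat $\alpha_1=\alpha_2=1$. The estimates on $g_1$ give $a^\top P_E\hat x=(p_1^2+O(\varepsilon)\rho_1^2)k/n$. Let $x'$ be the component of $P_E\hat x$ orthogonal to $a$. Given $E$ and the directions of $a,b$, its direction is uniform in $\operatorname{span}E\cap a^\perp$, by invariance under their stabilizer in $\Gamma_E$. Lemma 2.1(d) then gives $\sqrt n\,|\nu^\top x'|\le\varepsilon p_1\sqrt\eta$ typically. Treating $P_{E^\perp}\hat x$ in the same way, we find

$$\sqrt n\,\nu^\top\hat x=\|m\|\Big(\frac{p_1^2}{\rho_1}+\frac{p_2^2}{\rho_2}+O(\varepsilon)\rho\Big).$$

Since $\sigma_1W_1y=\sqrt n(a-\hat x)$ and $\sigma_2W_2y=\sqrt n(b-\hat x)$, subtraction from (10) yields

$$\sigma_i\,\nu^\top W_iy=\|m\|\,(D_i+O(\varepsilon)\rho),\qquad D_1=\frac{\sigma_1^2}{\rho_1}-\frac{p_2^2}{\rho_2},\quad D_2=\frac{\sigma_2^2}{\rho_2}-\frac{p_1^2}{\rho_1}.\tag{11}$$

Let $D=\max(|D_1|,|D_2|)$. We have $D_1-D_2=\rho_1-\rho_2$ and $\sigma_2\le\rho_2$, so

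$$p_1^2=\sigma_2^2+\frac{\sigma_2^2}{\rho_2}(\rho_1-\rho_2)-\rho_1D_2\ge\sigma_2^2-2\rho D.$$

Similarly $p_2^2\ge\sigma_1^2-2\rho D$. By (8), for small $\varepsilon$,

$$1\ge\|\hat x\|^2=\frac knp_1^2+\frac{n-k}np_2^2\ge(1-O(\varepsilon))\tau-2\rho D\ge1+\frac\gamma2-2\rho D.$$

Hence $D\ge\gamma/(4\rho)$.

We also have $-D_2\ge\rho_1-\sigma_1-\sigma_2$ and $-D_1\ge\rho_2-\sigma_1-\sigma_2$, so $D\ge\rho/2-\sigma_1-\sigma_2$. Using the first bound when $\rho\le4(\sigma_1+\sigma_2)$ and the second otherwise, we get $D\ge c_0\rho$, with $c_0>0$ independent of $\varepsilon$. Fixing $\varepsilon$ small enough in (11) proves (6). $\square$

A test cannot use the unknown vector $y$. We therefore construct from the data a subspace of dimension at most $\eta+2$ that captures a definite part of $y$.

Let $H=R^n$ if $\sigma_1>0$, and $H=S$ if $\sigma_1=0$. Put $\ell=\lceil\eta\rceil$, and fix a subspace $T\subseteq H\cap\nu^\perp$ of dimension $\max(\dim H-\ell,0)$. Define

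$$B=P_T(P_{S^\perp}\bar F+P_S\bar G),\qquad Y=\{v\in H\times R\mid Bv=0\}.$$

Almost surely $Y$ has dimension $d=\dim H+1-\dim T\le\eta+2$. Since $\nu\in S\cap T^\perp$, the subspace $Y$ does not depend on the rows $\nu^\top W_1$ and $\nu^\top W_2$.

**Lemma 4.3.** *Typically, $\|P_Yy\|\ge c/\rho$.*

*Proof.* Let $y_0=P_{H\times R}\,y$ and $r=By_0$. If $\sigma_1>0$, then $y_0=y$. If $\sigma_1=0$, then $\hat x=a$ and $y-y_0=(P_{S^\perp}a,0)$. In both cases (7) and the typical bound $\|B\|\le C$ give

$$\|y_0\|\ge1/17,\qquad \|r\|\le C\rho\sqrt{\eta/n}.\tag{12}$$

Let $Z=(H\times R)\cap y_0^\perp$, which is contained in $y^\perp$. We claim that typically there is $v\in Z$ with

$$Bv=-r,\qquad \|v\|\le C\|r\|\sqrt{n/\eta}.\tag{13}$$

This is trivial if $r=0$. Otherwise $T\ne\{0\}$, and we put

$$\tilde u=(P_{S^\perp}r/\sigma_1,\ P_Sr/\sigma_2),\qquad u=\tilde u/\|\tilde u\|,\qquad \zeta=P_ZW^\top u.$$

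If $\sigma_1=0$, then $r\in S$ and the first component of $\tilde u$ is taken to be zero.

Condition as in Lemma 4.1(b). Then $B$ equals a fixed matrix plus $r\zeta^\top/(\sqrt n\|\tilde u\|)$. The subspace $Z'=\{v\in Z\mid Bv\in\operatorname{span}\{r\}\}$ is therefore fixed, and

$$\dim Z'\ge\dim H-(\dim T-1)=\ell+1.$$

For some fixed $w\in Z'$,

$$Bv=\frac{(w+P_{Z'}\zeta)^\top v}{\sqrt n\,\|\tilde u\|}\;r\qquad(v\in Z').$$

By Lemma 2.1(a),(c) and Lemma 4.1(b), typically $\|w+P_{Z'}\zeta\|\ge\sqrt\ell/2$. Since $\|\tilde u\|\le C\|r\|$, a suitable multiple $v$ of $w+P_{Z'}\zeta$ satisfies (13).

By (12) and (13), $y_0+v\in Y$ and $\|v\|\le C\rho$. Hence

$$\|P_Yy\|\ge\frac{y^\top(y_0+v)}{\|y_0+v\|}=\frac{\|y_0\|^2}{\|y_0+v\|}\ge\frac c\rho.\qquad\square$$

**Theorem 4.1.** *For polyhedral $K$, under the hypotheses of Theorem 1.1(b) or Theorem 1.2, we have $\mathbb P(N\ge1)\le Ce^{-c\eta}$.*

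*Proof.* Put $\xi_i=W_i^\top\nu$ and $w_i=(\xi_i^\top y)P_Yy$. By Lemmas 4.2 and 4.3, there is a constant $\theta>0$ such that typically

$$\|w_i\|^2\ge8\theta\eta\quad\text{for some }i.\tag{14}$$

Consider the event

$$\mathcal A=\{\|P_Y\xi_i\|^2\le d+\theta\eta\ \text{ for }i=1,2\}.$$

Under $\mathbb P$, each $\xi_i$ is standard normal and independent of $Y$. Since $d\le\eta+2$, Lemma 2.1(a) gives $\mathbb P(\mathcal A^c)\le Ce^{-c\eta}$.

Under $\mathbb Q$, fix $i$ and apply Lemma 4.1(b) with $Z=y^\perp$, taking $u=(\nu,0)$ if $i=1$ and $u=(0,\nu)$ if $i=2$. Then $\zeta=P_{y^\perp}\xi_i$, and the conditioning fixes $Y$ and $w_i$. We have

$$\|P_Y\xi_i\|^2=\|w_i\|^2+2w_i^\top\zeta+\|P_Y\zeta\|^2.$$

Suppose that $\|w_i\|^2\ge8\theta\eta$. The subspace $Y\cap y^\perp$ has dimension at least $d-1$. Therefore, outside a set of Gaussian measure at most $Ce^{-c\eta}$,

$$\|P_Y\zeta\|^2\ge d-\theta\eta,\qquad |w_i^\top\zeta|\le\|w_i\|^2/4.$$

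These inequalities imply $\|P_Y\xi_i\|^2\ge d+3\theta\eta$, so $\mathcal A$ fails. By Lemma 4.1(b), the exceptional set has conditional probability at most $Ce^{-c\eta}$. Summing over $i$ and using (14), we get $\mathbb Q(\mathcal A)\le Ce^{-c\eta}$. Now apply (5). $\square$

## 5. Algorithm and Convergence

We return to $\alpha_1=\alpha_2=1$ and follow the homotopy of Section 3. Where $J_E(s)$ is nonsingular, put

$$x_E(s)=-J_E(s)^{-1}h_E,\qquad z_E(s)=F_s(x_E(s))-G_s(x_E(s)).$$

The point $x_E(s)$ solves the problem with parameter $s$ whenever $z_E(s)$ lies in the cell of $E$.

The facets of the cells, called *walls*, are the cones $E-(E')^\triangle$, where $E$ is a facet of a face $E'$. Such a wall separates the cells of $E$ and $E'$ [15]. Let $\omega(K)$ be the sum of the solid angles of the walls in their hyperplanes. It equals the expected number of walls met by the line $g+tg'$, where $g,g'$ are independent standard normal vectors. In particular, $\omega(R^n_+)=n$.

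**Algorithm 5.1**

Step 1: Let $s=0$, and let $E$ be the face whose cell contains $F(0)-G(0)$. Choose the direction of increasing $s$.

Step 2: Move $s$ in the current direction until $s=1$ or $z_E(s)$ reaches a wall. If $s=1$, return $x_E(1)$. If $x_E(s)$ becomes unbounded first, stop with failure.

Step 3 (pivot): Replace $E$ by the face on the other side of the wall. Choose the direction of $s$ in which the new $z_E(s)$ enters its cell, and go to Step 2.

The breakpoints in Step 2 are roots of polynomials of degree at most $n$. We count pivots, not bit operations.

**Theorem 5.1.** *For polyhedral $K$, Algorithm 5.1 is almost surely well defined, and its expected number of pivots is at most $n\,\omega(K)$. If $\tau\le1-\gamma$, it returns the unique solution with probability at least $1-Ce^{-cn}$.*

*Proof.* Condition on the linear parts of $F$ and $G$. Since $J_E(0)=I$, each $J_E(s)$ is singular for only finitely many $s$. At those values its linear system is almost surely inconsistent.

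At every other $s$, the vector $z_E(s)$ is a surjective linear function of the last columns of $W_1,W_2$. Indeed, if $\sigma_1>0$, we can vary $P_EF(0)$ and $P_{E^\perp}G(0)$ without changing $x_E(s)$. If $\sigma_1=0$, we can prescribe both $x_E(s)\in\operatorname{span}E$ and $G_s(x_E(s))\in E^\perp$ by choosing $G(0)$.

By parametric transversality, almost surely every curve $z_E$ crosses the hyperplanes of the walls transversally, misses them at $s=0,1$, and avoids any given finite family of subspaces of codimension at least two. The solutions $(x,s)$ therefore form a one-dimensional manifold made of finitely many arcs, with exactly two arcs meeting at each wall point. Its boundary lies in $s\in\{0,1\}$, and there is exactly one solution at $s=0$. The algorithm follows the component through that point and never revisits a wall point.

On the event of Theorem 3.1 this manifold is compact. The component must then end at $s=1$, at the unique solution.

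To count pivots, fix a wall $E-(E')^\triangle$. The vector $z_E(s)$ lies in its hyperplane exactly when $G_s(x_E(s))\perp E'$. This adds one equation to the system of $E$. The resulting augmented determinant has degree at most $n$ in $s$ and is almost surely nonzero at $s=0$. There are thus at most $n$ crossing parameters.

These parameters are unchanged by the orthogonal groups of $\operatorname{span}E$ and $(E')^\perp$, which rotate the two components of $z_E(s)$ independently. Neither component vanishes unless its subspace is trivial, since subspaces of codimension at least two are avoided. Averaging over the two groups shows that the expected number of crossings inside the wall is at most $n$ times its solid angle. Summation over the walls completes the proof. $\square$

## 6. General Cones and Examples

*Proof of Theorems 1.1 and 1.2.* Theorems 3.1 and 4.1 cover polyhedral cones. For general $K$, choose increasing polyhedral cones $K_j\subseteq K$ whose union is dense in $K$. Their projections converge to $\Pi$ locally uniformly, so $\delta_j\to\delta$ and $\eta_j\to\eta$. For large $j$, the hypotheses hold for $K_j$ with $\gamma/2$ in place of $\gamma$. Let $N_j$ be the number of solutions over $K_j$, with the same data.

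We first show that $N\le\liminf_jN_j$ almost surely. Condition on the linear parts $F',G'$. If $\sigma_1>0$, the solutions correspond bijectively to the preimages of $(F(0),G(0))$ under the Lipschitz mapping

$$(x,z)\mapsto(\Pi(z)-F'x,\ \Pi(z)-z-G'x).$$

If $\sigma_1=0$, they correspond to the preimages of $G(0)$ under $z\mapsto\Pi(z)-z-G'\Pi(z)$.

In either case the target has a density. By Rademacher's theorem and the area formula, the mapping almost surely has a nonsingular derivative at every preimage. Each preimage is then isolated and has local degree $\pm1$, so it persists when $K$ is replaced by $K_j$ for large $j$. This proves the claim. Fatou's lemma now transfers the bounds on $\mathbb P(N_j\ge1)$ and $\mathbb P(N_j\ge2)$ to $K$.

Below the threshold, Theorem 3.1(c) shows that, with probability at least $1-Ce^{-cn}$, infinitely many of the problems over $K_j$ have a solution of norm at most $C$. Any accumulation point of these solutions solves the problem over $K$. $\square$

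**Example 6.1.** If $K=K^*$, then $\Pi(g)-\Pi(-g)=g$. The matrix $L$ in Lemma 2.3 is thus $I/2$, and $\delta=1/2$, $\eta=n/4$. The orthant, second-order cones, semidefinite cones and their products all have the threshold

$$\sigma_1^2+\sigma_2^2=2,$$

with exceptional probabilities exponentially small in $n$ on both sides.

**Example 6.2.** Let $K=R^j_+\times R^l\times\{0\}^{n-j-l}$, the cone of a mixed complementarity problem. Then $\delta=(l+j/2)/n$ and $\eta=j/4$. Each face has $v_E=2^{-j}$. Hence, when $\tau\ge1+\gamma$,

$$16^{-\eta}\le\mathbb P(N\ge1)\le Ce^{-c\eta}.$$

So $\eta$ is the correct order of the exponent in Theorem 1.1(b), and it cannot be replaced by $n$.

**Example 6.3.** If $\sigma_1=\sigma_2=\sigma$, the threshold is $\sigma=1$ for every sequence of cones with $\eta\to\infty$. After a nonsingular change of variable, this model is a perturbation of the problems with equal linear parts in [18, Example 6.3]. Theorem 1.2(a) is the Gaussian counterpart of the third family in that example, and Theorem 1.2(b) is the counterpart of the first family in [18, Example 6.2].

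Those test problems are small and not Gaussian, so our theorems do not apply to them literally. For their large Gaussian counterparts, however, the success rate of *every* algorithm tends to zero as $\eta\to\infty$, under the hypotheses of Theorem 1.2.

## 7. Discussion

For the Gaussian model, and for cones with $\eta\to\infty$, existence and uniqueness are lost at the same point. There is no range of noise levels in which several solutions are typical. The average number of solutions over a polyhedral cone does not detect the transition, because above the threshold it is carried by exponentially rare instances.

We have not treated the critical window $\tau\to1$ or non-Gaussian entries. The uniqueness and nonexistence statements also use the randomness of the constant terms. Finally, Theorem 5.1 concerns a pivoting method. It remains open whether the L-M method of [18], started from a fixed point, succeeds with high probability throughout the range $\tau<1$.
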